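\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\PP}{\mathcal P}

\begin{document}

\title{Optimal designs for estimating the slope of a polynomial regression of unknown degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much efficiency a single design can guarantee for estimating the slope at a point $z$ in a polynomial regression with no intercept on $[0,a]$, if the degree is only known to be at most $n$. For $z=0$ we describe all attainable sequences of variances and determine the maximin efficient design for every $n$. It is unique, has $n$ support points and is equally efficient for all degrees. We also show that the efficiencies of every design satisfy the sharp inequality $\sum_k\eff_k/k\le16/\pi^2$. Up to bounded terms, the reciprocal of the best guaranteed efficiency is $\frac{\pi^2}{16}\log n$ for $z=0$, $\frac12\log n$ for $0<z<a$ and $\frac14(\log n+\log\log n)$ for $z=a$.
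\end{abstract}

AMS subject classification: 62K05

Keywords and phrases: polynomial regression, slope estimation, model robust designs, maximin efficiency, Stieltjes string

\section{Introduction}\label{sec1}

Suppose that a response, which is known to vanish at the origin, is described by the model
\begin{equation}\label{model}
Y_i=\theta_1x_i+\theta_2x_i^2+\dots+\theta_kx_i^k+\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
where the errors are centered and uncorrelated with a common variance and the points $x_i$ can be chosen in the interval $[0,a]$. The quantity of interest is the slope of the regression function at a point $z$.

For a known degree $k$, \cite{dms2020} found the optimal design for all $z$ in a union of $k$ intervals, which contains the points $0$ and $a$ [for models with an intercept see \cite{murty1972} and \cite{dmp2010}]. Their design depends strongly on $k$. An experimenter who only has an upper bound $n$ for the degree might use the optimal design for degree $n$. For the initial slope ($z=0$), however, this design has an efficiency of about $1/(2n)$ in the linear model (see Example \ref{ex}). We therefore ask what has to be paid for not knowing the degree, and which design pays least.

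Designs for polynomials of unknown degree have been studied for other purposes, namely for $D$- and $D_1$-optimality [see \cite{dettestudden1995} and \cite{dettefranke2001}] and for extrapolation [see \cite{dettewong1996}]. The closest relative of our problem is in \cite{dette1994}, where the largest variance of the leading coefficients in nested models is minimized by means of canonical moments and duality. The standardized minimax designs of \cite{dmp2010} protect against an unknown point $z$, while the degree is fixed. To our knowledge, the slope of a polynomial of unknown degree has not been treated.

Section \ref{sec2} contains the criterion and our tools. In Section \ref{sec3} we solve the problem exactly for $z=0$ and all $n$. In Section \ref{sec4} we find, for every fixed $z$ and up to a bounded term, the factor by which ignorance of the degree increases the required sample size.

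\section{Maximin efficient designs}\label{sec2}

Efficiencies are not affected by a change of scale, so we assume $a=1$ from now on. A design is a probability measure on $[0,1]$. It is convenient to admit all finite measures $\xi$ on $[0,1]$, and we write $|\xi|$ for the total mass. Let $\PP_k$ be the space of polynomials of degree at most $k$ which vanish at $0$. The standardized variance $V_k(\xi,z)\in(0,\infty]$ of the estimated slope in model \eqref{model} is given by
\begin{equation}\label{var}
\frac1{V_k(\xi,z)}=\inf\Big\{\int p^2d\xi:\ p\in\PP_k,\ p'(z)=1\Big\}.
\end{equation}
This is the $c$-optimality criterion for $c=(1,2z,\dots,kz^{k-1})^\top$. By Elfving's theorem [see \cite{elfving1952} or \cite{pukelsheim2006}, Chapter 2] its minimum over all designs is
\begin{equation}\label{elf}
v_k(z)=\max\{p'(z)^2:\ p\in\PP_k,\ |p|\le1\text{ on }[0,1]\}.
\end{equation}
We put $\eff_k(\xi,z)=v_k(z)/V_k(\xi,z)$. By \eqref{var} this is a homogeneous, superadditive and upper semicontinuous function of $\xi$. A design is called {\it maximin efficient} if it maximizes $\min_{1\le k\le n}\eff_k(\xi,z)$, and the maximum is denoted by $1/R_n(z)$. Equivalently,
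\begin{equation}\label{R}
R_n(z)=\min\{|\xi|:\ V_k(\xi,z)\le v_k(z),\ k=1,\dots,n\}.
\end{equation}
Thus $R_n(z)N$ observations are needed to match, for every degree $k\le n$, the precision obtainable from $N$ observations when the degree is known.

Part (a) of the first lemma is the elementary half of the duality used by \cite{dette1994}.

\begin{lemma}\label{dual}
(a) If $q_i\in\PP_{k_i}$, $k_i\le n$ and $\sum_iq_i^2\le1$ on $[0,1]$, then
$$v_n(z)\ge\sum_iq_i'(z)^2,\qquad R_n(z)\ge\sum_i\frac{q_i'(z)^2}{v_{k_i}(z)}.$$
(b) If $C\ge0$ and a measure $\xi$ satisfies $\eff_k(\xi,z)\ge1-C/k$ for $k=1,\dots,n$, then $R_n(z)\le|\xi|+8C$.
\end{lemma}

\begin{proof}
Part (a) follows from $\sum_iq_i'(z)^2/V_{k_i}(\xi,z)\le\sum_i\int q_i^2d\xi\le|\xi|$. For (b) let $\eta$ be the arcsine distribution on $[0,1]$ and $T_j^*(x)=T_j(2x-1)$, where $T_j$ is the Chebyshev polynomial of the first kind. The functions $1,\sqrt2T_1^*,\sqrt2T_2^*,\dots$ are orthonormal for $\eta$, and $(T_j^*-T_j^*(0))/2$ is admissible in \eqref{elf} for $j\le k$. Hence
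\begin{equation}\label{arcsine}
V_k(\eta,z)\le2\sum_{j=1}^kT_j^{*\prime}(z)^2,\qquad T_j^{*\prime}(z)^2\le4v_k(z)\quad(j\le k).
\end{equation}
So $\eff_k(\eta,z)\ge1/(8k)$, and $\xi+8C\eta$ is admissible in \eqref{R}.
\end{proof}

Our main tool is the classical description of a discrete measure by the masses $m_j$ and lengths $l_j$ of a Stieltjes string [see \cite{gk2002}, Supplement II], which we apply to $x^2d\xi(x)$. The reduction in part (a) below is of the type found by \cite{garza1954}. Let $\mathcal M_n$ be the set of finite measures on $[0,1]$ with exactly $n$ positive support points and possibly an atom at $0$. Let $\widetilde V_k(\xi)$ be the variance for the slope at $0$ in the model {\it with} intercept, defined by \eqref{var} with $z=0$ and all polynomials of degree at most $k$.

\begin{lemma}\label{string}
(a) If $V_n(\xi,0)<\infty$, then some $\xi'\in\mathcal M_n$ has the same moments of order $0,\dots,2n$ as $\xi$. If $\xi'$ has no atom at $0$, then $\xi=\xi'$.

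(b) The measures $\xi\in\mathcal M_n$ correspond one-to-one to the tuples $\alpha\ge0$, $m_1,\dots,m_n>0$, $l_1,\dots,l_n>0$ which satisfy
\begin{equation}\label{S}
\sum_{j=1}^n\frac{(A_j+A_{j+1})^2}{l_j}\le\sum_{j=1}^nm_jA_j^2\qquad\text{for all }A\in\mathbb R^n,
\end{equation}
where $A_{n+1}=0$. Here $\alpha=\xi(\{0\})$, and $1$ is a support point if equality holds in \eqref{S} for some $A\ne0$. With $r_j=l_j+\dots+l_n$ we have for $k\le n$
\begin{gather}
|\xi|=\alpha+\sum_{j=1}^nm_jr_j^2,\qquad V_k(\xi,0)=\sum_{j\le k}m_j,\label{mass}\\
\widetilde V_k(\xi)=\sum_{j\le k}m_j+\frac{\big(\sum_{j\le k}m_jr_j\big)^2}{\alpha+\sum_{j>k}m_jr_j^2}.\label{int}
\end{gather}
(c) For every such tuple and all real numbers $u_0=0,u_1,\dots,u_n$,
\begin{equation}\label{key}
\sum_{j=1}^n\frac{(u_j+u_{j-1})^2}{m_j}\le\sum_{j=1}^n(u_j^2-u_{j-1}^2)r_j.
\end{equation}
\end{lemma}

\begin{proof}
(a) The measure $\xi$ has at least $n$ positive support points, since otherwise some $p\in\PP_n$ with $p'(0)=1$ vanishes on its support. Let $\nu$ be the $n$-point Gauss quadrature of $x\,d\xi(x)$, with nodes $x_i\in(0,1]$. Then $x^{-1}d\nu(x)$ has the same moments of order $1,\dots,2n$ as $\xi$. We obtain $\xi'$ by adding at $0$ the real mass $\alpha$ which makes the total masses equal. Since $\int\prod_i(x-x_i)^2d\xi=\alpha\prod_ix_i^2$, we have $\alpha\ge0$. If $\alpha=0$, then $\xi$ is concentrated on the nodes and equals $\xi'$.

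(b) For the moment allow the $n$ positive support points to be anywhere in $(0,\infty)$. Let $p_j\in\PP_j$, $j=1,\dots,n$, be orthonormal for $\xi$. The $p_j(x)/x$ are the orthonormal polynomials of $x^2d\xi(x)$ and have positive zeros. We may therefore choose the signs so that $g_j=p_j'(0)>0$, and then the leading coefficients alternate in sign. Put $m_j=g_j^2$ and $D=\mathrm{diag}(g_1,\dots,g_n)$.

The recurrence $xp_j=\sum_iJ_{ji}p_i$ holds identically for $j<n$ and on the support for $j=n$. The matrix $J$ is symmetric and tridiagonal with negative off-diagonal entries, and its eigenvalues are the positive support points. Differentiation at $0$ shows that the first $n-1$ row sums of $DJD$ vanish. The last row sum is then $g^\top Jg>0$. Consequently there are unique $l_j>0$ with
\begin{equation}\label{J}
A^\top DJDA=\sum_{j=1}^n\frac{(A_j-A_{j+1})^2}{l_j}.
\end{equation}
Conversely, any positive $m_j,l_j$ define by \eqref{J} a positive definite Jacobi matrix $J$. By the spectral theorem it belongs to exactly one $n$-point measure $x^2d\xi(x)$ of mass $1/m_1$. For this measure $p_j'(0)=\sqrt{m_j}$, because both sequences satisfy the same recurrence and start with the same value. The support lies in $[0,1]$ if and only if $I-J$ is nonnegative definite. Replacing $A_j$ by $(-1)^jA_j$ we obtain \eqref{S} and the assertion on equality.

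Let $b_j=\int p_jd\xi$ and let $e_1$ be the first unit vector. Since $x=p_1/g_1$, integration of the recurrence gives $Jb=e_1/g_1$. On the other hand $DJDr=e_1$ by \eqref{J}. Hence $b_j=g_jr_j$, and Parseval's identity on the positive support points gives the formula for $|\xi|$. Clearly $V_k(\xi,0)=\sum_{j\le k}p_j'(0)^2$. Finally, the polynomial $1-\sum_{j\le k}b_jp_j$ is orthogonal to $\PP_k$, has squared norm $\alpha+\sum_{j>k}m_jr_j^2$ and has slope $-\sum_{j\le k}m_jr_j$ at $0$. This proves \eqref{int}.

(c) Put $A_j=(u_j+u_{j-1})/m_j$ and let $L=\sum_jm_jA_j^2$ be the left-hand side of \eqref{key}. By \eqref{S},
$$L\ge\sum_{j=1}^n\{2u_j(A_j+A_{j+1})-u_j^2l_j\}=2L-\sum_{j=1}^n(u_j^2-u_{j-1}^2)r_j,$$
which is the assertion.
\end{proof}

The proof shows how to compute the measure from the tuple. Its positive support points are the eigenvalues of the matrix with entries
\begin{equation}\label{Jentries}
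J_{jj}=\frac1{m_j}\Big(\frac1{l_{j-1}}+\frac1{l_j}\Big),\qquad J_{j,j+1}=J_{j+1,j}=-\frac1{l_j\sqrt{m_jm_{j+1}}},
\end{equation}
where $1/l_0=0$. The mass at an eigenvalue $x$ with unit eigenvector $y$ is $y_1^2/(m_1x^2)$.

\section{Optimal designs for estimating the slope at the origin}\label{sec3}

In this section $z=0$, and we omit this argument. \cite{dms2020} showed that the maximum in \eqref{elf} is then attained by
\begin{equation}\label{Sk}
S_k(x)=T_k\Big(x\big(1+\cos\tfrac\pi{2k}\big)-\cos\tfrac\pi{2k}\Big),
\end{equation}
so that $v_k=S_k'(0)^2=k^2\cot^2\frac\pi{4k}$. We put $v_0=0$ and
$$\bar m_j=v_j-v_{j-1},\qquad\kappa=\frac{16}{\pi^2},\qquad H_n=\sum_{j=1}^n\frac1j.$$
For $m\in(0,\infty)^n$ define, with $u_0=0$,
\begin{equation}\label{Psi}
\Psi(m)=\max_{u_1,\dots,u_n\ge0}\ 4\sum_{j=1}^n\frac{(u_j+u_{j-1})^2\{1-(u_j-u_{j-1})^2\}}{m_j}.
\end{equation}
The first theorem describes all that a design can achieve in the $n$ models simultaneously.

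\begin{theorem}\label{attain}
The maximum in \eqref{Psi} is attained at a unique point, and $0<u_1<\dots<u_n$. The numbers $\alpha=0$, $m_j$ and
\begin{equation}\label{rstar}
r_j=2(u_j^2-u_{j-1}^2)/m_j,\qquad j=1,\dots,n,
\end{equation}
define a measure $\xi_m\in\mathcal M_n$ of mass $\Psi(m)$, whose support contains $1$. It is the unique measure of minimal mass with $V_k(\xi)=m_1+\dots+m_k$ for $k=1,\dots,n$.

In particular, finite numbers $V_1,\dots,V_n$ are the variances of some design if and only if the increments $m_k=V_k-V_{k-1}$ (with $V_0=0$) are positive and $\Psi(m)\le1$.
\end{theorem}

\begin{theorem}\label{main}
For every $n\ge1$ the maximin efficient design for estimating the slope at the origin is unique and equals $\xi_{\bar m}/\Psi(\bar m)$. It has $n$ support points, and its efficiency is $1/R_n(0)=1/\Psi(\bar m)$ in each of the models of degree $1,\dots,n$. Moreover,
\begin{equation}\label{bounds}
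\frac{\pi^2}{16}H_n\le R_n(0)\le\frac{\pi^2}{16}H_n+\frac74.
\end{equation}
\end{theorem}

The third result needs no bound for the degree. It resembles Kraft's inequality in coding theory.

\begin{theorem}\label{kraft}
Every design $\xi$ satisfies
\begin{equation}\label{K}
\sum_{k=1}^\infty\frac{\eff_k(\xi)}k\le\frac{16}{\pi^2},
\end{equation}
and the constant cannot be improved. Conversely, if $E_k\downarrow0$ and $\frac{\pi^2}{16}\sum_kE_k/k+\frac74E_1\le1$, then some design satisfies $\eff_k(\xi)\ge E_k$ for all $k$.
\end{theorem}

The proofs require the following information on the numbers $v_k$.

\begin{lemma}\label{num}
We have $v_k\le\kappa k^4$ for $k\ge1$ and $\bar m_j\ge4\kappa(j-\frac12)^3$ for $j\ge2$. If $\nu_1=1$ and $\nu_j=(3j-2)/2$ for $j\ge2$, then
\begin{equation}\label{ratio}
\Big(1+\frac2{\nu_j}\Big)^2<\frac{\bar m_{j+1}}{\bar m_j}<\frac{\nu_{j+1}^2}{(\nu_{j+1}-1)^3}\cdot\frac{(\nu_j+1)^3}{\nu_j^2},\qquad j\ge1.
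\end{equation}
\end{lemma}

\begin{proof}
In the expansion $\cot^2y=y^{-2}-\frac23+\frac{y^2}{15}+\cdots$ the coefficients of $y^2,y^4,\dots$ are positive. Hence $v_k/\kappa=k^4-\frac{\pi^2}{24}k^2+\delta_k$, where $\delta_k$ is positive and decreasing, and $\delta_1=\frac{5\pi^2}{48}-1<0.03$. This gives $v_k\le\kappa k^4$. For $j\ge2$ and $h=j-\frac12$ it also gives
$$\frac{\bar m_j}\kappa=4h^3+\Big(1-\frac{\pi^2}{12}\Big)h-(\delta_{j-1}-\delta_j)\in\Big[4h^3,\ 4h^3\Big(1+\frac1{20h^2}\Big)\Big].$$
For $j=1$ the assertion \eqref{ratio} reads $9<11+8\sqrt2<32$. For $j\ge2$ we use $20h^2\ge10j^2$ and the inequalities $2x\le\log\frac{1+x}{1-x}\le2x+\frac34x^3$, valid for $0<x\le\frac13$. They yield
$$\frac{2.95}j\le\frac3j-\frac1{10j^2}\le\log\frac{\bar m_{j+1}}{\bar m_j}\le\frac3j+\frac1{4j^2},$$
while the logarithms of the outer terms in \eqref{ratio} satisfy
$$2\log\frac{3j+2}{3j-2}\le\frac{25}{9j},\qquad 2\log\frac{3j+1}{3j-2}+3\log\frac{3j}{3j-1}\ge\frac{18}{6j-1}\ge\frac3j+\frac1{2j^2}.$$
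This proves \eqref{ratio}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{attain}]
Let $F(u)$ be the function maximized in \eqref{Psi}. In the variables $u_j^2$ it is strictly concave and tends to $-\infty$ at infinity, so there is a unique maximizer. The choice $u_j=j/\sqrt2$ shows that
\begin{equation}\label{low}
\Psi(m)\ge\sum_{j=1}^n\frac{(2j-1)^2}{m_j}>0,
\end{equation}
so the maximizer is not $0$. Write
$$\sigma_j=u_j+u_{j-1},\qquad c_j=u_j-u_{j-1},\qquad B_j=2\sigma_j/m_j,\qquad r_j=B_jc_j,$$
and $B_{n+1}=r_{n+1}=0$. Then $\partial F/\partial u_j=4\{B_j+B_{j+1}-2u_j(r_j-r_{j+1})\}$. This is positive if $u_j=0$ and a neighbouring coordinate is positive. Hence all coordinates of the maximizer are positive, and
\begin{equation}\label{stat}
B_j+B_{j+1}=2u_j(r_j-r_{j+1}),\qquad j=1,\dots,n.
\end{equation}
It follows that $l_j=r_j-r_{j+1}>0$, and so $r_j>0$ and $c_j>0$. By \eqref{stat} and the Cauchy--Schwarz inequality,
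$$\frac{(A_j+A_{j+1})^2}{l_j}\le2u_j\Big(\frac{A_j^2}{B_j}+\frac{A_{j+1}^2}{B_{j+1}}\Big),$$
where the last term is omitted for $j=n$. Summation gives \eqref{S}, with equality for $A=B$. Thus $\xi_m$ is well defined and its support contains $1$. The derivative of $F(tu)$ vanishes at $t=1$, that is, $\sum\sigma_j^2/m_j=2\sum\sigma_j^2c_j^2/m_j$. Therefore $\Psi(m)=\sum m_jr_j^2=|\xi_m|$.

Now let $\xi$ be any measure with the prescribed variances, and let $\alpha',m_j,r_j'$ belong to the measure $\xi'$ of Lemma \ref{string}(a). By \eqref{mass} and \eqref{key},
\begin{align*}
|\xi|&=\alpha'+\sum m_j(r_j'-r_j)^2+4\sum\sigma_jc_jr_j'-4\sum\sigma_j^2c_j^2/m_j\\
&\ge\alpha'+\sum m_j(r_j'-r_j)^2+\Psi(m).
\end{align*}
So $|\xi|\ge\Psi(m)$, and equality forces $\xi=\xi'=\xi_m$. The last assertion follows because adding mass at $0$ does not change the variances.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{kraft}]
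{\it Step 1: conditions for a minimum.} By \eqref{R} and Theorem \ref{attain}, $R_n(0)$ is the minimum of $\Psi(m)$ subject to $V_k:=m_1+\dots+m_k\le v_k$, $k=1,\dots,n$. Let $m$ be any minimizer. All assertions of Theorem \ref{main} except \eqref{bounds} follow if we show that $m=\bar m$.

We keep the notation of the preceding proof. The maximizer in \eqref{Psi} is unique and locally bounded in $m$. By the envelope theorem [see \cite{danskin1966}] $\Psi$ is differentiable, with
$$\Lambda_j:=-\partial\Psi/\partial m_j=B_j^2(1-c_j^2)=B_j^2-r_j^2.$$
For $j<n$ a small transfer from $m_j$ to $m_{j+1}$ is always feasible, and the opposite transfer is feasible if $V_j<v_j$. Hence
\begin{equation}\label{kkt}
\Lambda_j\ge\Lambda_{j+1},\quad\text{with equality if }V_j<v_j\qquad(j<n).
\end{equation}
For $j=n$ equation \eqref{stat} gives $2u_nc_n=1$, so that $c_n^2\le\frac12$ and $\Lambda_n>0$. Consequently $V_n=v_n$, and $0<c_j<1$ for all $j$.

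For $j<n$ we write \eqref{stat} as
\begin{equation}\label{rec}
B_{j+1}(2u_jc_{j+1}+1)=B_j(2u_jc_j-1).
\end{equation}
We have $2u_j=\sigma_j+c_j=\sigma_{j+1}-c_{j+1}$ and $c_j,c_{j+1}<1$. So the bracket on the left exceeds $\sigma_{j+1}c_{j+1}$, and the bracket on the right is less than $\sigma_jc_j$. Thus $\sigma_j^2c_j/m_j$ is strictly decreasing. Put $Q_j=\sigma_j/c_j$. Then $Q_1=1$, $Q_j>1$ for $j\ge2$, and
\begin{equation}\label{cQ}
c_j=\frac{2u_j}{Q_j+1},\qquad c_{j+1}=\frac{2u_j}{Q_{j+1}-1}.
\end{equation}
The monotonicity just established becomes
\begin{equation}\label{Q}
\frac{Q_{j+1}^2}{(Q_{j+1}-1)^3}<\frac{m_{j+1}}{m_j}\cdot\frac{Q_j^2}{(Q_j+1)^3}.
\end{equation}

{\it Step 2: all constraints are active.} Assume that $m\ne\bar m$. Let $i$ be the first index with $V_i<v_i$, and let $k$ be the first index after $i$ with $V_k=v_k$. Then
\begin{equation}\label{contra}
m_j=\bar m_j\quad(j<i),\qquad m_i<\bar m_i,\qquad m_k>\bar m_k.
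\end{equation}
In particular $m_{j+1}/m_j\le\bar m_{j+1}/\bar m_j$ for $j<i$. The function $Q^2/(Q-1)^3$ decreases on $(1,\infty)$, the function $Q^2/(Q+1)^3$ decreases on $[2,\infty)$, and $Q_1=\nu_1$. By induction, \eqref{Q} and the upper bound in \eqref{ratio} give $Q_j\ge\nu_j$ for $j\le i$.

Now let $i\le j<k$. Then $\Lambda_j=\Lambda_{j+1}$ by \eqref{kkt}. Since $c_j^2=r_j^2/(r_j^2+\Lambda_j)$ and $r_{j+1}<r_j$, we obtain $c_{j+1}<c_j$. By \eqref{cQ} this means $Q_{j+1}>Q_j+2$, so the inequality $Q_j\ge\nu_j$ persists up to $j=k$. Dividing $B_j^2-B_{j+1}^2=r_j^2-r_{j+1}^2$ by \eqref{stat} we get $2u_j(B_j-B_{j+1})=r_j+r_{j+1}$, that is, $B_j\sigma_j=B_{j+1}\sigma_{j+1}$. As $\sigma_{j+1}=\sigma_j+c_j+c_{j+1}$, the lower bound in \eqref{ratio} yields
$$\frac{m_{j+1}}{m_j}=\Big(\frac{\sigma_{j+1}}{\sigma_j}\Big)^2<\Big(1+\frac2{Q_j}\Big)^2<\frac{\bar m_{j+1}}{\bar m_j},\qquad i\le j<k.$$
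Hence $m_k/\bar m_k<m_i/\bar m_i$, which contradicts \eqref{contra}.

{\it Step 3: inequality \eqref{K}.} Let $\xi$ be a design with variances $V_k$ and increments $m_k$, and let $n$ be any integer with $V_n<\infty$. By Theorem \ref{attain} and \eqref{low}, $\sum_{k\le n}(2k-1)^2/m_k\le1$. We use a telescoping argument familiar from Hardy-type inequalities [see \cite{redheffer1967}]. By the Cauchy--Schwarz inequality,
$$\frac{(k-1)^4}{4V_{k-1}}+\frac{(2k-1)^2}{m_k}\ge\frac{(k^2+2k-1)^2}{4V_k}=\frac{k^4}{4V_k}+\frac{k^3+\frac12k^2-k+\frac14}{V_k},$$
where the first term is $0$ for $k=1$. The last numerator is at least $v_k/(\kappa k)$. For $k=1$ this says $\frac34\ge\frac{\pi^2}{16}$, and for $k\ge2$ it follows from $v_k\le\kappa k^4$. Summation gives $\sum_{k\le n}\eff_k(\xi)/k\le\kappa$. Since $\eff_k(\xi)=0$ if $V_k=\infty$, this proves \eqref{K}, and with it the lower bound in \eqref{bounds}.

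{\it Step 4: the upper bound in \eqref{bounds}.} Take $\alpha=0$, $m_1=1$, $l_1=1+2/m_2$, and for $j\ge2$
$$m_j=4\kappa h^3,\qquad l_j=\frac2{m_j}+\frac2{m_{j+1}},\qquad\text{where }h=j-\tfrac12.$$
The first $n$ terms of these sequences satisfy \eqref{S} by the Cauchy--Schwarz inequality. By Lemma \ref{num} the corresponding measure is admissible in \eqref{R}. Convexity gives $\sum_{i>j}(i-\frac12)^{-3}\le1/(2j^2)$. Therefore $m_1r_1^2\le(1+\frac1{2\kappa})^2<\frac74$, and for $j\ge2$
$$\kappa m_jr_j^2\le h^3\Big(\frac1{h^3}+\frac1{j^2}\Big)^2\le\frac1j+\Big(\frac1{h^3}+\frac1{2j^2}+\frac3{4j^3}\Big).$$
The sum of the last brackets over $j\ge2$ is less than $0.5+0.33+0.16<1$. So the mass is at most $\frac74+H_n/\kappa$.

{\it Step 5: sharpness and the converse.} For the maximin efficient design the sum in \eqref{K} equals $H_n/R_n(0)$, which tends to $\kappa$. Finally, let $\mu_n$ attain the minimum in \eqref{R} and put $\xi=\sum_n(E_n-E_{n+1})\mu_n$. Superadditivity gives $\eff_k(\xi)\ge E_k$, and \eqref{bounds} gives $|\xi|\le\sum_kE_k/(\kappa k)+\frac74E_1\le1$. The remaining mass can be placed anywhere.
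\end{proof}

\begin{example}\label{ex}
Given $u_1$, the relations \eqref{rec} are quadratic equations which determine the positive numbers $c_2,\dots,c_n$ successively. Thus for every $n$ only one scalar equation, $2u_nc_n=1$, has to be solved. The design is then obtained from \eqref{rstar} and \eqref{Jentries}. For $n=2$ we find $u\approx(0.7707,1.1906)$, and for $n=3$ we find $u\approx(0.7851,1.3590,1.6602)$. The maximin efficient designs on $[0,1]$ are approximately
$$\begin{pmatrix}0.545&1\\0.494&0.506\end{pmatrix},\qquad\begin{pmatrix}0.313&0.758&1\\0.386&0.243&0.371\end{pmatrix},$$
with common efficiencies $0.652$ and $0.548$, respectively.

For comparison, consider the design of \cite{dms2020} for degree $n$ and $z=0$. It is supported at the zeros $s_i$ of $w(x)=(1-x)S_n'(x)$ and has weights $|w(0)/w'(s_i)|/(s_i^2\sqrt{v_n})$. Its efficiency in the linear model is its second moment,
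$$\frac1{\sqrt{v_n}}\sum_{i=1}^n\Big|\frac{w(0)}{w'(s_i)}\Big|=\frac{1+\sum_{i=1}^{n-1}(1+\cos\frac{i\pi}n)}{\sqrt{v_n}\,n\sin\frac\pi{2n}}=\frac1{n(1+\cos\frac\pi{2n})}.$$
This is $0.293$ for $n=2$ and $0.179$ for $n=3$. For $n=10$ it is $0.050$, whereas \eqref{bounds} guarantees more than $0.28$ for all ten degrees.
\end{example}

\section{Efficient designs for estimating the slope at an arbitrary point}\label{sec4}

For $z\ne0$ we do not know the maximin efficient design exactly. Nevertheless $R_n(z)$ can be determined up to a bounded term, and the proof provides designs which attain this value.

\begin{theorem}\label{asym}
Let $z\in\mathbb R$ be fixed. As $n\to\infty$,
$$R_n(z)=\begin{cases}
\frac{\pi^2}{16}\log n+O(1)&\text{if }z=0,\\[2pt]
\frac12\log n+O(1)&\text{if }0<z<1,\\[2pt]
\frac14(\log n+\log\log n)+O(1)&\text{if }z=1,\\[2pt]
O(1)&\text{if }z\notin[0,1].
\end{cases}$$
\end{theorem}

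For interior points we substitute $x=\sin^2(\varphi/2)$ and $z=\sin^2(\varphi_0/2)$, where $0<\varphi_0<\pi$. At $\varphi_0$ we have $(dx/d\varphi)^2=z(1-z)$. The next lemma turns trigonometric polynomials into polynomials without intercept, at a bounded cost in the degree.

\begin{lemma}\label{transfer}
Let $0<z<1$. There are an integer $d$ and a function $\lambda(\varphi)\in[0,1]$, depending only on $z$, with the following property. For every trigonometric polynomial $G$ of degree at most $k$ with $G(0)=0$ there exist $q_1,q_2\in\PP_{k+d}$ such that
\begin{gather*}
q_1(x)^2+q_2(x)^2\le\lambda(\varphi)G(\varphi-\varphi_0)^2+(1-\lambda(\varphi))G(-\varphi-\varphi_0)^2,\\
z(1-z)\{q_1'(z)^2+q_2'(z)^2\}\ge G'(0)^2.
\end{gather*}
\end{lemma}

\begin{proof}
Let $U$ be a polynomial with $U\ge0$ on $[0,1]$ and $U(z)=1$. Choose $b$ so that the derivative of $\{\frac xz(1+b(x-z))\}^2U(x)$ vanishes at $z$. On $[0,1]$ this function is at most $1+M(x-z)^2$ for some positive integer $M$. Hence
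$$\ell(x)=\frac xz\,(1+b(x-z))\,(1-(x-z)^2)^M$$
satisfies $\ell(0)=0$, $\ell(z)=1$ and $\ell^2U\le1$ on $[0,1]$.

Put $s=\sin\varphi/\sin\varphi_0$, so that $s^2$ is a polynomial in $x$. Let $\ell_1,\ell_2$ be the polynomials just constructed for $U_1=(1+s^2)/2$ and $U_2=s^2U_1$. With $\tau(\varphi)=\frac12(1+s)G(\varphi-\varphi_0)$ define
$$q_1=\ell_1\,\frac{\tau(\varphi)+\tau(-\varphi)}{\sqrt2},\qquad q_2=\ell_2\,s\,\frac{\tau(\varphi)-\tau(-\varphi)}{\sqrt2}.$$
These are even trigonometric polynomials, and as functions of $x$ they belong to $\PP_{k+d}$ with $d=2+\max_i\deg\ell_i$. We have $q_1^2+q_2^2\le\{\tau(\varphi)^2+\tau(-\varphi)^2\}/U_1$, which is the first assertion with $\lambda=(1+s)^2/(4U_1)$. Since $\tau(\pm\varphi_0)=0$ and $\tau'(\varphi_0)=G'(0)$, the derivatives of $q_1,q_2$ with respect to $\varphi$ at $\varphi_0$ are $\{G'(0)\mp\tau'(-\varphi_0)\}/\sqrt2$. This gives the second assertion.
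\end{proof}

\begin{proof}[Proof of Theorem \ref{asym}]
The case $z=0$ is contained in \eqref{bounds}. If $|2z-1|=\cosh t$ with $t>0$, then $|T_j^{*\prime}(z)|=2j\sinh(jt)/\sinh t\le e^{-(k-j)t}|T_k^{*\prime}(z)|$ for $j\le k$. So \eqref{arcsine} gives $R_n(z)\le8/(1-e^{-2t})$.

\medskip
{\it Lower bound for $0<z<1$.} We apply Lemmas \ref{transfer} and \ref{dual}(a) to $G=\sin((k-d)\varphi)$, and Bernstein's inequality [see \cite{be1995}, Section 5.1] to \eqref{elf}. This gives
\begin{equation}\label{bern}
(k-d)^2\le z(1-z)v_k(z)\le k^2,\qquad k>d.
\end{equation}
Define $F_1=\cos\varphi$, $G_1=\sin\varphi$ and
$$F_{k+1}=F_k\cos\varphi-\tfrac k{k+1}G_k\sin\varphi,\qquad G_{k+1}=F_k\sin\varphi+\tfrac k{k+1}G_k\cos\varphi.$$
This is a form of the recurrence for the Legendre polynomials $P_k$, with $F_k=P_k(\cos\varphi)$. By induction $F_k(0)=1$, $G_k(0)=0$ and $G_k'(0)=(k+1)/2$. Moreover,
$$F_{k+1}^2+G_{k+1}^2=F_k^2+G_k^2-\frac{2k+1}{(k+1)^2}G_k^2,\qquad\text{so that}\qquad\sum_{k\ge1}\frac{2k+1}{(k+1)^2}G_k^2\le1.$$
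Apply Lemma \ref{transfer} to each of the functions $\sqrt{2k+1}\,G_k/(k+1)$, $k\le n-d$. The squares of the resulting polynomials add up to at most $1$. By Lemma \ref{dual}(a) and \eqref{bern},
$$R_n(z)\ge\sum_{k=1}^{n-d}\frac{2k+1}{4(k+d)^2}=\tfrac12\log n+O(1).$$

{\it Upper bound for $0<z<1$.} Let $\gamma$ be the $n$-point Gauss quadrature of the uniform distribution on $[-1,1]$. The Christoffel--Darboux formula $k(P_{k-1}-P_k)=(1-y)\sum_{j<k}(2j+1)P_j$ gives
$$\int\frac{d\gamma(y)}{1-y}=\int\frac{1-P_n(y)}{1-y}\,d\gamma(y)=\frac12\int_{-1}^1\frac{1-P_n(y)}{1-y}\,dy=H_n.$$
Take the symmetric measure on $(-\pi,\pi)$ whose image under $y=\cos\psi$ is $d\gamma(y)/(2-2y)$, and let $\xi$ be its image under $x=\sin^2((\varphi_0+\psi)/2)$. Then $|\xi|=H_n/2$.

Let $p$ be a polynomial of degree at most $k\le n$. As a function of $\psi$ it has the odd part $g(\cos\psi)\sin\psi$, where $\deg g<k$ and $g(1)^2=z(1-z)p'(z)^2$. Hence
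$$\int p^2d\xi\ge\int g^2\,\frac{1+y}2\,d\gamma=\int_{-1}^1g^2\,\frac{1+y}4\,dy\ge\frac{g(1)^2}{k(k+1)}.$$
In the last step we used that the orthonormal polynomials for the weight $(1+y)/4$ are the Jacobi polynomials $\sqrt{2j+2}\,P_j^{(0,1)}$, and that $P_j^{(0,1)}(1)=1$ [see \cite{szego1975}, Chapter IV]. By \eqref{bern} we obtain $\eff_k(\xi,z)\ge1-(2d+1)/k$, and Lemma \ref{dual}(b) yields $R_n(z)\le H_n/2+O(1)$.

\medskip
{\it Reduction for $z=1$.} Markov's inequality [see \cite{be1995}, Section 5.1] and \eqref{Sk} give
$$4k^4\cos^4\tfrac\pi{4k}=S_k'(1)^2\le v_k(1)\le4k^4.$$
If $\check\xi$ is the image of $\xi$ under $x\mapsto1-x$, then
$$V_k(\xi,1)\le\widetilde V_k(\check\xi)\le V_{k+2}(\xi,1).$$
Indeed, multiplication of a polynomial $p$ by $x(2-x)$ preserves $p'(1)$ and does not increase $|p|$ on $[0,1]$. We put $\mu=4\check\xi$. In view of Lemma \ref{dual}(b) it suffices to prove the following two statements, in which all constants are absolute.
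\begin{itemize}
\item[(A)] If $\widetilde V_k(\mu)\le(k+2)^4$ for $k\le n$, then $|\mu|\ge\log n+\log\log n-O(1)$.
\item[(B)] There is a measure with $|\mu|\le\log n+\log\log n+O(1)$ and $\widetilde V_k(\mu)\le k^4(1+O(1/k))$ for $k\le n$.
\end{itemize}
For $j\le n$ let $t_j=3+\log(n/j)$ and $\beta_j=\frac12(j^{-2}-n^{-2})$. Comparison with integrals shows that
\begin{equation}\label{sums}
\begin{gathered}
\sum_{k=1}^n\frac1{kt_k}=\log\log n+O(1),\qquad\sum_{k=1}^j\frac1{kt_k^2}\le\frac1{t_j},\\
\sum_{k=j}^nk^{-3}\ge\beta_j,\qquad\sum_{k=j}^nk^{-5}\ge\beta_j^2.
\end{gathered}
\end{equation}

{\it Proof of (A).} By Lemma \ref{string}(a) we may assume $\mu\in\mathcal M_n$. We bound the fraction in \eqref{int} by $X^2/W\ge2bX-b^2W$ with $b=k^2/t_k$, multiply by $k^{-5}$ and sum over $k$. After adding $|\mu|$ the coefficient of $\alpha$ is nonnegative. With $\epsilon_j=1/t_j$ we obtain from \eqref{sums}
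$$|\mu|+\sum_{k=1}^n\frac{\widetilde V_k(\mu)}{k^5}\ge\sum_{j=1}^nm_j\{(1-\epsilon_j)r_j^2+2\epsilon_jr_j\beta_j+\beta_j^2\}.$$
For $0<\epsilon\le\frac13$ and $\delta=\epsilon/2-\epsilon^2$ the quadratic form
$$(1-\epsilon)r^2+2\epsilon r\beta+\beta^2-\tfrac12\{r+(1+\delta)\beta\}^2$$
is nonnegative, since its first coefficient is $\frac12-\epsilon>0$ and its determinant is $\frac12\delta\{4\epsilon-(1-\epsilon)\delta\}\ge0$. With $\delta_j=\epsilon_j/2-\epsilon_j^2$, the $j$th term on the right is therefore at least
$$\frac{m_j}2\{r_j+(1+\delta_j)\beta_j\}^2\ge2(2j-1)\{r_j+(1+\delta_j)\beta_j\}-\frac{2(2j-1)^2}{m_j}.$$
Inequality \eqref{key} with $u_j=j$ states that $\sum(2j-1)r_j\ge\sum(2j-1)^2/m_j$. Using \eqref{sums} once more we arrive at
$$|\mu|+\sum_{k=1}^n\frac{\widetilde V_k(\mu)}{k^5}\ge2\sum_{j=1}^n(2j-1)(1+\delta_j)\beta_j=2\log n+\log\log n+O(1).$$
By assumption the sum on the left is at most $\log n+O(1)$, and (A) follows.

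\medskip
{\it Proof of (B).} In Lemma \ref{string}(b) take
$$\alpha=15,\qquad m_j=4j^3\Big(1-\frac1{t_j}\Big),\qquad l_j=\frac4{m_j}=\frac1{j^3}\Big(1+\frac1{t_j-1}\Big).$$
The $m_j$ increase, so \eqref{S} follows from $(A_j+A_{j+1})^2\le2A_j^2+2A_{j+1}^2$. For $j\le i\le n$ we have
\begin{equation}\label{slow}
\frac{t_j}{t_i-1}=1+\frac{1+\log(i/j)}{t_i-1}\le\frac{3i}{2j},\qquad\frac1{t_i-1}\le\frac1{t_j}+\frac{3i\{1+\log(i/j)\}}{2jt_j^2}.
\end{equation}
Summation over $i\ge j$ gives $2j^2r_j\le1+t_j^{-1}+O(j^{-1}+t_j^{-2})$. Hence $jm_jr_j^2\le1+t_j^{-1}+O(j^{-1}+t_j^{-2})$, and the bound for $|\mu|$ follows from \eqref{mass} and \eqref{sums}.

It remains to estimate the three sums in \eqref{int}. Fix $k$ and write $t=t_k$. For $j\le k$ we have $1/t_j\ge1/t-(k/j-1)/t^2$. Since $\sum_{j\le k}4j^3=k^2(k+1)^2$ and $\sum_{j\le k}4j^2(k-j)\le k^4/3$, it follows that
$$\sum_{j\le k}m_j\le k^2(k+1)^2\Big(1-\frac1t+\frac1{3t^2}\Big).$$
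Next, we interchange the order of summation and use the first inequality in \eqref{slow}:
\begin{align*}
\sum_{j\le k}m_jr_j&\le\Big(1+\frac3{2t}\Big)\sum_{i\le k}\frac{(i+1)^2}i+k^2(k+1)^2\sum_{i>k}\frac1{i^3}\Big(1+\frac{3i}{2kt}\Big)\\
&\le k^2\Big(1+\frac9{4t}\Big)(1+O(1/k)).
\end{align*}
Finally $r_j\ge\beta_j/(1-1/t_j)$, so that $m_jr_j^2\ge4j^3\beta_j^2\ge1/j-2j/n^2$ and
$$\alpha+\sum_{j>k}m_jr_j^2\ge15+\log(n/k)-3=t+9.$$
As $t\ge3$, we have $(1+\frac9{4t})^2\le1+\frac7t$. Therefore
$$\widetilde V_k(\mu)\le k^4(1+O(1/k))\Big\{1-\frac1t+\frac1{3t^2}+\frac{t+7}{t(t+9)}\Big\}.$$
The expression in braces is at most $1$ because $t+9\le6t$. This proves (B) and the theorem.
\end{proof}

\begin{remark}
The same proof applies to polynomial regression with an intercept, where the optimal variance at either end point is $4k^4$. In that model the reciprocal of the maximin efficiency is $\frac12\log n+O(1)$ at interior points and $\frac14(\log n+\log\log n)+O(1)$ at both end points.

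This shows what it is worth to know that the response vanishes at the origin. If the degree $k$ is known and large, this knowledge reduces the optimal variance for the initial slope by the factor $v_k(0)/(4k^4)\approx4/\pi^2$. If the degree is unknown, the variance guaranteed by the maximin efficient design for large $k\le n$ is $(1+o(1))k^4\log n$ in both models. To first order the advantage disappears.
\end{remark}

\end{document}
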